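# Flicker noise in the two-dimensional directed sandpile at finite driving rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total mass of the Dhar–Ramaswamy sandpile on a cylinder of depth $L$ and width $W\ge L$, driven at the top row by a Poisson stream of grains of rate $0<r\le1$. For conservative dynamics we prove that the mass has a $1/f$ spectrum, with a logarithmic correction, below the frequency $f_0=r/2W$. As $L\to\infty$, the power in each band $f_0L^{-\beta}<f<f_0L^{-\alpha}$, with fixed $0<\alpha<\beta<1/2$, is asymptotic to the integral of $AW\sqrt L/[f\ln^3(Lf^2/f_0^2)]$. The amplitude $A\approx276$ is given by a complete elliptic integral. At each frequency $f=f_0L^{-\alpha}$ the spectral density satisfies $fS(f)=WL^{1/2+o(1)}$. The noise comes from a marginal annihilation between excesses and deficits of topplings, whose rate we compute exactly. For a fixed concentration of annealed dissipative defects we prove a $1/f$ law for wide bands, without the logarithm.

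## I. INTRODUCTION

Sandpile automata were proposed as an explanation of $1/f$ noise [1]. The spectra generated by single avalanches turned out to have other exponents [2,3], and attention moved to running sandpiles, which are driven at a finite rate [4]. At low frequencies the spectrum of such a pile depends on correlations between many avalanches. These are not determined by the usual critical exponents.

A $1/f$ spectrum of the mass has been derived for sandpiles on narrow strips [5,6] and found in models with bulk dissipation [7]. In both cases it rests on relaxation times that grow exponentially with the distance from the driven boundary. It also occurs for linear diffusion with a noisy boundary [8], and there is numerical evidence for a $1/f$ component in the undirected sandpile [9]. We know of no proof of $1/f$ noise for a critical, conservative sandpile automaton that is large in both directions.

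The natural candidate is the directed model of Dhar and Ramaswamy [10], whose single avalanches are known exactly. Tadić and Priezzhev [11] drove it at a finite rate and observed that the avalanches form a queue. They measured a power-law spectrum of the activity in the presence of defects, and they pointed out the lack of an exact theory of fast driven critical systems. Their analytical treatment takes the avalanches to be independent. Under that assumption the mass of the conservative pile would perform a random walk, with spectrum $f^{-2}$. In this work we keep all the correlations and show that they produce flicker noise.

The model is as follows. The rows $t=0,\dots,L-1$ contain $W\ge L$ sites each, at positions $x\in\mathbb Z+t/2$ modulo $W$. Grains fall on uniformly chosen sites of the top row at the times of a Poisson process of rate $0<r\le1$. (Reference [11] uses Bernoulli arrivals.) A site with at least two grains topples at once and loses two. One time unit later its neighbors $(t+1,x\pm\frac12)$ receive one grain each; below the last row the grains leave. At each toppling both grains are lost with probability $c$, independently.

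Let $\eta_\tau$ be the stable configuration obtained by relaxing all grains added up to time $\tau$. Row $t$ of the running pile at time $\tau$ equals row $t$ of $\eta_{\tau-t}$. The uniform law on $\{0,1\}^{LW}$ is stationary for $\eta_\tau$, and we work in this state. Let $M(\tau)$ be the number of grains in the pile, including those in transit, and let $S(f)$, $f>0$, be its one-sided power spectrum. It is continuous, since the correlations of a finite Markov chain converge exponentially fast. Put

$$
f_0=\frac r{2W},\qquad \frac1\kappa=\int_0^{\pi/2}\frac{d\psi}{\sqrt{1-\frac34\sin^2\psi}}=2.1565\ldots,\qquad A=\frac{32\pi^{3/2}}{3\kappa^2}. \tag{1}
$$

**Theorem 1.** *Let $c=0$ and fix $0<\alpha<\beta<1/2$. As $L\to\infty$, uniformly in $W\ge L$ and $0<r\le1$,*

$$
\int_{f_0L^{-\beta}}^{f_0L^{-\alpha}}S(f)\,df=(1+o(1))\int_{f_0L^{-\beta}}^{f_0L^{-\alpha}}\frac{A\,W\sqrt L}{f\,\ln^3(Lf^2/f_0^2)}\,df. \tag{2}
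$$

*Moreover, $fS(f)=WL^{1/2+o(1)}$ at $f=f_0L^{-\alpha}$.*

The proof rests on a sharp estimate of the fluctuations of toppling numbers. For $c=0$, the grains added in a time $H/f_0$ make each site topple $H$ times on average. Let $V_t(H)$ be the variance of this number at depth $t$, and let $\delta$ be the distance from $H$ to the nearest integer.

**Theorem 2.** *Let $c=0$ and $H\ge1/2$. As $\Lambda=\ln(t/H^2)\to\infty$,*

$$
V_t(H)=\delta(1-\delta)+\frac{2\delta}{e^{\kappa\delta\Lambda}-1}+o(1/\Lambda), \tag{3}
$$

*where the fraction means $2/(\kappa\Lambda)$ at $\delta=0$. The absolute value of the error, integrated over $[H,H+1]$, is $o(1/\Lambda^2)$. Both estimates are uniform in $H$.*

The first term in Eq. (3) is the least possible variance of an integer variable with mean $H$. Being periodic in $H$, it contributes nothing below $f_0$. The second term drifts with $\ln H$ and is the source of the noise.

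A related logarithm was predicted by Dandekar [12] for the reaction $A+B\to0$ with exclusion. He used the independent interval approximation, building on Ref. [13], and left the amplitude undetermined. The steps of the toppling profile behave like the particles of that reaction. Here the logarithm is proved, with its amplitude and its dependence on $\delta$ and $H$.

For comparison we also treat the dissipative pile, where the simpler mechanism of Ref. [7] operates.

**Theorem 3.** *Fix $0<c<1$ and let $\xi=-1/\ln(1-c)$. For $f_0(1-c)^L\le f_1<f_2\le f_0$,*

$$
\int_{f_1}^{f_2}S(f)\,df=\frac{W\xi}4\ln\frac{f_2}{f_1}+O\Big(W\sqrt{1+\ln(f_2/f_1)}\Big), \tag{4}
$$

*with a constant depending only on $c$.*

In Sec. II we introduce the toppling numbers and prove rough bounds. In Sec. III we solve the annihilation problem for two avalanches and find $\kappa$. Theorem 2 is proved in Sec. IV, and Theorems 1 and 3 in Sec. V. Section VI discusses the results and their limits.

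## II. TOPPLING NUMBERS IN CONSERVATIVE DYNAMICS

In Secs. II–IV we take $c=0$. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line. We write $v^\pm$ for the positive and negative parts of $v$, and $\|v\|=\sum_x|v(x)|$.

### A. The recursion

Let $u_t(x)$ count the topplings at $(t,x)$ caused by the grains added in a time $H/f_0$. The numbers $n(x)$ of these grains are independent Poisson variables of mean $2H$. The initial heights $\eta(t,x)$ are independent fair bits. We have $u_0(x)=\lfloor(n(x)+\eta(0,x))/2\rfloor$ and

$$
u_{t+1}(x)=\Big\lfloor\frac{u_t(x-\frac12)+u_t(x+\frac12)+\eta(t+1,x)}2\Big\rfloor. \tag{5}
$$

A site of row $t$ has $t+1\le W$ ancestors in the top row. Its law is therefore the same as on the infinite line, where we work from now on.

We regard $t$ as time and allow arbitrary integer data in Eq. (5). Let $\Phi_T(v)$ be the result of $T$ steps started from $v$. Let $P$ average over the two parents; it is the kernel of the walk with steps $\pm\frac12$. Call a site *odd* if it receives an odd number of grains, and let $\rho_t$ be the probability of this event in row $t$. We use four properties.

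**(P1)** We have $u_{t+1}=Pu_t+\eta-\frac12$ at odd sites and $u_{t+1}=Pu_t$ elsewhere. This is a heat equation with rounding noise, as in Ref. [14]. The map $\Phi_T$ is increasing in $v$ and in the bits, and it commutes with adding an integer constant. Also $\Phi_T(-v)$ has the law of $-\Phi_T(v)$.

**(P2)** If $u$ and $v$ solve Eq. (5) with the same bits, then $u-v$ solves it with the bits flipped at the odd sites of $v$. These are again independent and fair. This is the Abelian property [15]. Adding units one at a time, we see that $\Phi_T(v)$ is a signed sum of avalanches, one for each unit of $|v|$. Each has the law of the solution started from a single unit. In particular,

$$
\mathbb E|\Phi_T(v)-\Phi_T(v')|\le P^T|v-v'|.
$$

**(P3)** An avalanche is the indicator of an interval whose ends perform independent walks until they meet [10]. It survives $T$ steps with probability at most $C/\sqrt{T+1}$, and while alive it creates two odd sites per row.

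**(P4)** Increasing functions of independent variables are positively correlated [16]. This applies to increasing functions of $u$. For 1-Lipschitz $\phi,\psi$, applying it to $\mathrm{id}\pm\phi$ and $\mathrm{id}\pm\psi$ gives Newman's bound [17]

$$
|\mathrm{Cov}(\phi(u_t(x)),\psi(u_t(x')))|\le\mathrm{Cov}(u_t(x),u_t(x')).
$$

Let $q_n=4^{-n}\binom{2n}n\asymp(n+1)^{-1/2}$. This is the sum of the squared entries in a row of $P^n$. The noise terms in (P1) are orthogonal, so

$$
\mathrm{Var}\,P^Tu_t(x)=\frac H2q_{t+T}+\frac14\sum_{s=0}^t\rho_s\,q_{t+T-s}. \tag{6}
$$

Put $t_*=\lceil H^2\rceil$.

**Lemma 1.** *For all $H$ and $t$, $V_t\le C(1+H/\sqrt{t+1})$. If $H\ge1/2$ and $t\ge t_*$, then $\mathrm{Var}\,P^Tu_t(x)\le C\sqrt{t/T}$.*

*Proof.* Subtract the integer nearest to $H$ and decompose the configuration in row $s'=\lfloor(s-1)/2\rfloor$ into avalanches. Their density is at most $1+\sqrt{V_{s'}}$. An odd site of a sum is odd for some summand, so (P3) gives $\rho_s\le C(1+\sqrt{V_{s'}})/\sqrt{s+1}$.

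Suppose $V_s\le B(1+H/\sqrt{s+1})$ for all $s<t$, with $B\ge1$. Then Eq. (6) gives

$$
V_t\le CH(t+1)^{-1/2}+C\sqrt B\,\big(1+\sqrt H\,(t+1)^{-1/4}\big).
$$

For large $B$ this closes the induction. It follows that $\sum_{s\le t}\rho_s\le C\sqrt t$ when $t\ge t_*$, and Eq. (6) gives the second claim. ∎

### B. Annihilation of excesses and deficits

For the rest of Secs. II–IV let $H\ge1/2$. We subtract from $u$ an integer $k$ with $\delta=|H-k|\le3/2$. Unless stated otherwise, $k$ is the nearest integer. Define

$$
p_t^\pm=\mathbb Eu_t^\pm(x),\qquad y_t=\min(p_t^+,p_t^-).
$$

The larger of $p_t^\pm$ equals $y_t+\delta$, and both are bounded for $t\ge t_*$.

The positive part is an affine function between consecutive integers. Hence

$$
\mathbb E[u^\pm_{t+1}\mid u_t]=P(u_t^\pm)-g_t,\qquad g_t=P(u_t^+)-(Pu_t)^+\ge0. \tag{7}
$$

Thus $p_t^+$ and $p_t^-$ decrease by equal amounts. Given $u_t$, the fields $u^+_{t+1}$ and $u^-_{t+1}$ are independent, since each bit affects at most one of them.

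For finitely supported $v$, put $m^\pm=\|v^\pm\|$ and define the *loss*

$$
\mathcal L_T(v)=m^+-\mathbb E\|\Phi_T(v)^+\|=m^--\mathbb E\|\Phi_T(v)^-\|.
$$

It increases with $T$ and is at most $\min(m^+,m^-)$. By (P2), adding a unit to $v^+$ or to $v^-$ raises it by an amount in $[0,1]$. So it is 1-Lipschitz for $\|\cdot\|$ and increasing in $v^+$ and $v^-$. The same monotonicity holds for the loss per site of a translation invariant field.

Let $Z^\pm=\|\Phi_T(v)^\pm\|$. By (P3) and (P4), $\mathbb EZ^+Z^-\le m^+m^-$ and $\mathbb P(Z^+Z^->0)\le Cm^+m^-/T$. The Cauchy–Schwarz inequality, applied to $\sqrt{Z^+Z^-}$, gives

$$
\mathcal L_\infty(v)-\mathcal L_T(v)\le\mathbb E\min(Z^+,Z^-)\le\frac{Cm^+m^-}{\sqrt T}. \tag{8}
$$

The infinite system can be recovered from finite ones. For $t\ge t_*$ and integer $R\ge1$,

$$
R\,(p_t^+-p_{t+T}^+)=\mathbb E\mathcal L_T(u_t1_{[0,2R)})-\mathbb E\mathcal L_T(u_t1_{[0,R)})+O(Re^{-\gamma R^2/T}). \tag{9}
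$$

To see this, compare $\Phi_T(u_t1_{[0,2R)})$ with $\Phi_T(u_t1_{[0,R)})$ on $x<R/2$, with $\Phi_T(u_t1_{[R,2R)})$ on $x\ge3R/2$, and with $u_{t+T}$ in between. By (P2) the total error is at most $CR$ times the probability that the walk is displaced by $R/2$ or more.

### C. Rough bounds

**Lemma 2.** *Let $|H-k|\le3/2$ and $t\ge t_*$. For $s\ge2t$ and integer $N\ge2$,*

$$
\mathbb E(u_s^\pm)^2\le Cp_t^\pm+C\sqrt{t/s}, \tag{10}
$$

$$
y_{N^2t}\le[1-\gamma(y_t+\delta)]\,y_t+CN^{-1/2}. \tag{11}
$$

*Proof.* We have $u_s^+\le\Phi_T(u_t^+)$ with $T=s-t$. By (P2) and (P3), the latter solution has at most $Cp_t^+/\sqrt n$ odd sites per unit length after $n$ steps. As in Eq. (6), its second moment is at most $\mathbb E(P^Tu_t^+)^2+Cp_t^+$. Now (P4) and Lemma 1 give Eq. (10). The negative part is treated in the same way.

For small $\gamma$, Eq. (11) is trivial if $y_t\le N^{-1/2}$ or $y_{Nt}\le y_t/2$. Otherwise $p^\pm_{Nt}\ge p_t^\pm/2$, and Eq. (10) with the Cauchy–Schwarz inequality gives $\mathbb P(\pm u_{Nt}>0)\ge\gamma p_t^\pm$. Let $w_s=\Phi_s(\mathrm{sign}\,u_{Nt})$ and $T=(N^2-N)t$. For a site $x$ in the final row put

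$$
F_s=\mathbb E\big[(P^{T-s}w_s^+)(x)\,(P^{T-s}w_s^-)(x)\big].
$$

Then $F_T=0$, while $F_0\ge\gamma p_t^+p_t^--CN^{-1/2}$ by (P4) and Lemma 1. Equation (7), the conditional independence and $|w_s|\le1$ show that $F_s-F_{s+1}$ is at most the loss per site of $w$ in that step. So $w$ loses at least $F_0$ per site in total. By monotonicity of the loss, so does $u$. ∎

**Lemma 3.** *For $t\ge t_*$, $\ \mathbb E|u_t|\ge\gamma\,[1+\ln(t/t_*)]^{-25/24}$.*

*Proof.* Let $\mu_i=\mathbb E|u_t|$ at $t=2^it_*$. The independent variables $u_0(x)$ have variance at least $H/2$ and bounded kurtosis. Jensen's inequality and the fourth moment method give

$$
\mu_i\ge\mathbb E|P^tu_0|\ge\gamma\sqrt{Hq_t}\ge\gamma2^{-i/4}. \tag{12}
$$

Subtract Eq. (9) for $T=t$ from Eq. (9) for $T=3t$, with $R=\lceil K\sqrt t\rceil$ and $K\ge1$. By Eq. (8) and (P4), $\mu_{i+1}-\mu_{i+2}\le CK\mu_i^2+Ce^{-\gamma K^2}$. If $\mu_i\le1$, the choice $K=\mu_i^{-1/25}$ yields

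$$
\mu_{i+1}-\mu_{i+2}\le C_1\mu_i^{49/25}. \tag{13}
$$

Fix $\mu_*\le1$ with $C_1\mu_*^{24/25}\le1/4$. If $\delta\ge\mu_*/2$ there is nothing to prove, because $\mu_i\ge\delta$. Otherwise Eq. (11) gives $\mu_i\le\mu_*$ from some bounded index on. By Eq. (12) the sequence cannot keep halving, so $\mu_{i+1}\ge\mu_i/2$ at some later bounded index. By Eq. (13) this inequality then persists, and $\mu_i^{-24/25}$ grows by at most $C$ per step. ∎

## III. ANNIHILATION OF TWO AVALANCHES

### A. Two intervals

**Lemma 4.** *Let $v$ equal $+1$ on an interval of $a$ sites, $-1$ on a disjoint interval of $a'$ sites, and zero elsewhere. If the centers are at distance $d$, then*

$$
\mathcal L_\infty(v)=\kappa\,\frac{aa'}d\Big[1+O\Big(\frac{a+a'}d\Big)\Big]+O\big((aa')^{2/5}\big).
$$

*Proof.* The configuration keeps this form until one interval disappears. Put

$$
X=(X_1,X_2,X_3)=\Big(\frac{a+a'}2,\ \frac{a-a'}2,\ d\Big).
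$$

The gap between the intervals is $j=X_3-X_1\ge0$. If $j>0$, the four ends move independently and nothing is lost. The coordinates of $X$ are orthonormal combinations of the ends, so the step of $X$ has mean zero and scalar covariance. If $j=0$, the two inner ends move apart. The loss is then $\frac12$ and the mean step is $(-\frac12,0,\frac12)$.

We therefore seek a harmonic function $\varphi$ that vanishes on $X_1=\pm X_2$ and satisfies $(\partial_1-\partial_3)\varphi=1$ on $X_1=X_3$.

*Construction.* On the cone $|X_1|,|X_2|\le X_3$ let $z=(X_1+iX_2)/(X_3+|X|)$ be the stereographic coordinate. Put $\Pi(z)=1+14z^4+z^8$ and

$$
G(z)=4\kappa\,\mathrm{Re}\int_0^z\frac{\big(1-\zeta^2,\ i(1+\zeta^2),\ -2\zeta\big)}{\sqrt{\Pi(\zeta)}}\,d\zeta,\qquad\varphi(X)=X\cdot G. \tag{14}
$$

This is the classical Weierstrass representation of Schwarz's periodic minimal surface [18]. We verify directly the properties we need.

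The variable $z$ ranges over the convex set $|z\pm1|,|z\pm i|\le\sqrt2$. The only zeros of $\Pi$ there are simple zeros at the four corners. Hence $G$ is bounded and Hölder continuous with exponent $1/2$.

The vector in the integrand is orthogonal to $(2\,\mathrm{Re}\,\zeta,\,2\,\mathrm{Im}\,\zeta,\,1-|\zeta|^2)$. So $X\cdot dG=0$ and $\nabla\varphi=G$. The components of $G$ are harmonic in $z$, hence on the sphere, hence in $X$. Thus $\Delta\varphi$ is constant. Being homogeneous of degree $-1$, it is zero.

On the line $z\in e^{i\pi/4}\mathbb R$ the integrands of $G_3$ and of $G_1+G_2$ are purely imaginary. So $\varphi=0$ on $X_1=X_2$. Since $\varphi$ is even in $X_2$, it also vanishes on $X_1=-X_2$.

The face $X_1=X_3$ is an arc $z=-1+\sqrt2e^{i\theta}$. On it, $\bar z=(1-z)/(1+z)$ and $1+2z-z^2=4e^{i\theta}(\sqrt2-\cos\theta)$. The identity

$$
(1+z)^8\,\Pi\Big(\frac{1-z}{1+z}\Big)=16\,\Pi(z) \tag{15}
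$$

shows that $e^{-4i\theta}\Pi$ is real there, and by continuity it is positive. Therefore $(1+2z-z^2)\Pi^{-1/2}dz$ is imaginary along the arc, and $G_1-G_3$ is constant on it. Its value is

$$
4\kappa\int_0^{\sqrt2-1}\frac{1+2z-z^2}{\sqrt\Pi}\,dz=4\kappa\int_0^1\frac{2z\,dz}{\sqrt\Pi}=2\kappa\int_0^{\pi/2}\frac{d\psi}{\sqrt{1+3\sin^2\psi}}=1.
$$

In the first step we substituted $z\to(1-z)/(1+z)$ in the term $1-z^2$ and used Eq. (15). In the second we put $z^2=\tan(\psi/2)$.

Near the axis $\varphi$ is analytic and divisible by $X_1^2-X_2^2=aa'$. Expanding Eq. (14) gives the leading term $\kappa aa'/d$. Since $G$ is bounded, we also have $|\varphi|\le C\min(a,a')$. Together these facts give

$$
\varphi=\kappa\,\frac{aa'}d\Big[1+O\Big(\frac{a+a'}d\Big)\Big].
$$

*Comparison with the lattice.* Let $e(X)$ be the expected change of $\varphi$ in one step plus the loss in that step. We claim that

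$$
|e(X)|\le C|X|^{-1/2}(1+j)^{-3/2}.
$$

For bounded $j$ this follows from a first-order expansion, the boundary condition and the Hölder bound. For large $j$, the function $G$ is harmonic in a ball of radius $\gamma j$ about $X$, with oscillation at most $C(j/|X|)^{1/2}$. The third derivatives of $\varphi$ are thus $O(j^{-3/2}|X|^{-1/2})$, and the lower-order terms have mean zero.

Stop the process at time $T$, or earlier if the shorter interval has length at most $T^{1/3}$. The gap is a reflected lazy walk, so it visits each value $O(\sqrt T)$ times on average. The accumulated error is therefore $O(T^{-1/6}\sqrt T)$. At the stopping time, both $|\varphi|$ and the remaining loss are at most $C$ times the shorter length. By Eq. (8) this length has mean at most $T^{1/3}+Caa'/\sqrt T$. Choosing $T=\lceil(aa')^{6/5}\rceil$ gives $\mathcal L_\infty=\varphi+O((aa')^{2/5})$. ∎

### B. Two distant clusters

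**Lemma 5.** *Let $K$ be large and $b\ge1$. Let $v$ take values in $\{0,\pm1\}$, with each of $v^\pm$ supported in an interval of length $5b$. Suppose that $v(x^\pm)=\pm1$ and $d=|x^+-x^-|\ge K^6b$. Then*

$$
\mathcal L_\infty(v)=\big(\kappa+O(1/K)\big)\frac{m^+m^-}d+O\big(be^{-\gamma K^2}+b^{4/5}\big). \tag{16}
$$

*Moreover, $\mathcal L_T(v)\le Cbe^{-\gamma K^2}$ if $d\ge K\sqrt T$.*

*Proof.* We first show that a small cluster effectively leaves a single avalanche. Decompose the solution started from $v^+$ into successive avalanches $I^1,\dots,I^{m^+}$, and let $B^i=\sum_{l>i}I^l$. By (P2), the bits driving $B^i$ are those driving $I^i$, flipped at the odd sites of $I^i$.

Fix a time $s$. The conditional probability that $I^i$ survives to time $s$ is a martingale, and it is an increasing function of the current length of $I^i$. Its increments are therefore nonpositively correlated with those of the martingale $\|B^i\|$. It follows that $\mathbb E[\|B_s^i\|;I_s^i\ne0]\le Cm^+/\sqrt s$. Let $I$ be the first avalanche alive at time $s$, or zero if there is none. Summing over $i$,

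$$
0\le I\le\Phi_s(v^+),\qquad\mathbb E\|\Phi_s(v^+)-I\|\le C(m^+)^2/\sqrt s. \tag{17}
$$

Now take $s=\lceil d^2/K^4\rceil$, and let $J^\pm$ be the intervals of radius $d/K$ about $x^\pm$. Reset the solution to zero outside $J^+\cup J^-$ after every step. By (P2), its expected distance in $\|\cdot\|$ from the free solution is at most the expected mass removed. This is at most $10b$ times the exit probability of the walk, hence $O(be^{-\gamma K^2})$. In the reset solution the two signs evolve independently and do not annihilate. The same argument with radius $d/3$ and time $T$ proves the last claim of the lemma.

Applying the comparison also to each sign separately, we obtain

$$
\mathcal L_\infty(v)=\mathbb E\mathcal L_\infty(U^+1_{J^+}-U^-1_{J^-})+O(be^{-\gamma K^2}),
$$

where $U^\pm$ are independent copies of $\Phi_s(v^\pm)$. Replace each $U^\pm$ by its first surviving avalanche. This affects the loss only if the other sign is present. By Eq. (17) and (P3) the cost is at most

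$$
Cm^+m^-(m^++m^-)/s=O(K^{-2})\,m^+m^-/d.
$$

What remains is a pair of intervals with independent lengths $a,a'=O(d/K)$, at distance $d\,(1+O(1/K))$. By Eq. (17), $\mathbb Ea=m^+(1-O(K^{-4}))$, and likewise for $a'$. Lemma 4 and Jensen's inequality give Eq. (16). ∎

## IV. LOGARITHMIC RELAXATION OF THE TOPPLING PROFILE

### A. The kinetic equation

**Proposition.** *Let $N=\lceil\varepsilon^{-1/10}\rceil$ and $t\ge\max(2t_*,\varepsilon^{-30})$. Suppose that $p^\pm_{\lfloor t/2\rfloor}\le\varepsilon$ and $\mathbb E(|u_t|-1)^+\le\varepsilon^8$. Then, uniformly as $\varepsilon\to0$,*

$$
y_{Nt}-y_{N^2t}=(\kappa+o(1))\,p_t^+p_t^-\ln N+O(\varepsilon^{5/2}). \tag{18}
$$

*Proof.* Put $K=\ln(1/\varepsilon)$, $b=\lceil K\sqrt t\rceil$, $T_1=(N-1)t$, $T_2=(N^2-1)t$ and $\mathcal D=\mathcal L_{T_2}-\mathcal L_{T_1}$. Note that $e^{-\gamma K^2}$ is smaller than every power of $\varepsilon$. By Eq. (9), it suffices to show for $R=Nb$ and $R=2Nb$ that $R^{-1}\mathbb E\mathcal D(u_t1_{[0,R)})$ equals the right side of Eq. (18).

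*Step 1: a field of finite range.* Divide the line into blocks $[ib,(i+1)b)$. We have $u_t\le\Phi_{t-t'}(u_{t'}^+)$ with $t'=\lfloor t/2\rfloor$. An avalanche meets a block only if it covers the first site or has its left end in the block. Summing over avalanches and using (P3), we find that $u_t$ is positive somewhere in a given block with probability at most $\varepsilon(1+Cb/\sqrt t)\le CK\varepsilon$. The same holds for negative values. By (P4), a positive value in one given block and a negative value in another, or the same, block occur together with probability at most $CK^2\varepsilon^2$.

On each block, let $\tilde u$ be the value at time $t$ of the solution that is reset to zero, from row 0 on, outside that block and its two neighbors. The values of $\tilde u$ on a block are independent of its values on all blocks whose index differs by at least 3. Iterating (P2),

$$
\mathbb E|u_t(x)-\tilde u(x)|\le\sum_{n\le t}\mathbb P(\text{the walk from $x$ exits the three blocks at step }n)\ \mathbb E|u_{t-n}|.
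$$

By the hitting time formula for simple random walk, each probability is at most $Ct^{-1}e^{-\gamma K^2}$. By Lemma 1, $\mathbb E|u_s|\le C(t/(s+1))^{1/4}$ for $s\le t$. So the sum is $O(e^{-\gamma K^2})$, and $\mathbb E|u_t-\mathrm{sign}\,\tilde u|\le2\varepsilon^8$.

Define $w$ from $\mathrm{sign}\,\tilde u$ as follows. In each block, erase the positive part if it occupies fewer than $\varepsilon^4b$ sites, and do the same for the negative part. Set $w=0$ outside $[0,R)$. Then

$$
\mathbb E\|w-u_t1_{[0,R)}\|\le C\varepsilon^4R. \tag{19}
$$

By Markov's inequality, a given block contains a sign in $w$ but not in $u_t$ with probability $O(\varepsilon^4)$. So the two probability bounds above hold for $w$. By Eq. (19) we may replace $u_t1_{[0,R)}$ by $w$ in $\mathcal D$.

*Step 2: reduction to pairs.* Call $w$ *bad* if there are a block containing a positive site, a block containing a negative site, and a third block on which $w\ne0$, whose index differs from both of theirs by at least 3. There are at most $2N$ blocks, so independence gives $\mathbb P(\text{bad})\le C(NK\varepsilon)^3$.

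Suppose $w$ is not bad and $w(x^\pm)=\pm1$ with $|x^+-x^-|\ge\sqrt{T_1}$. Every occupied block is then within two blocks of $x^+$ or of $x^-$. A negative site near $x^+$ would make $w$ bad, and so would a positive site near $x^-$. Since $\sqrt{T_1}\ge K^6b$, Lemma 5 applies.

With a large constant $C$, define

$$
\omega_+(d)=\begin{cases}C/\sqrt{T_1},&d<\sqrt{T_1},\\ (\kappa+C/K)/d,&d\ge\sqrt{T_1},\end{cases}
$$

$$
\omega_-(d)=\Big(\frac{\kappa-C/K}d-\frac C{\sqrt{T_2}}\Big)1\{K\sqrt{T_1}\le d\le\sqrt{T_2}\}.
$$

Lemma 5, Eq. (8) and $\mathcal D\ge0$ show that $\mathcal D(w)$ lies between $m^+m^-\omega_-(d)$ and $m^+m^-\omega_+(d)$. This holds for every choice of $x^\pm$, with $d=|x^+-x^-|$, up to an error $O(be^{-\gamma K^2}+b^{4/5})=O(\varepsilon^3R)$. Averaging over the choices gives, when $w$ is not bad,

$$
\Sigma_--C\varepsilon^3R\le\mathcal D(w)\le\Sigma_++C\varepsilon^3R,\qquad\Sigma_\pm=\sum_{x,x'}w^+(x)\,w^-(x')\,\omega_\pm(|x-x'|).
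$$

This is also true, trivially, if one sign is absent. The three quantities $\mathcal D(w)$ and $\Sigma_\pm$ are always $O(KR)$. The bad event thus contributes $O(RK^4\varepsilon^{2.7})$ to their means.

*Step 3: summation.* By (P4), $\mathbb P(u_t(x)>0,\,u_t(x')<0)\le p_t^+p_t^-$ for all pairs. For the pairs that occur in $\Sigma_-$, the values $w(x)$ and $w(x')$ are independent. Using Eq. (19), we get

$$
\mathbb E\Sigma_+\le p_t^+p_t^-\sum_{x,x'}\omega_++O(K\varepsilon^4R),\qquad\mathbb E\Sigma_-=p_t^+p_t^-\sum_{x,x'}\omega_-+O(K\varepsilon^4R),
$$

with sums over $[0,R)^2$. Since $\ln K=o(\ln N)$, both sums equal $R\,(\kappa+o(1))\ln N$. ∎

### B. Proof of Theorem 2

Let $\varepsilon=\Lambda^{-0.9}$ and $t_0=\lceil t_*\exp(\Lambda^{0.91})\rceil$. Iterate Eq. (11) with $N=\lceil\Lambda^{40}\rceil$. There is room for $\gamma\Lambda^{0.91}/\ln\Lambda$ steps before time $\sqrt{t_*t_0}$, and this number exceeds $\varepsilon^{-1}\ln\Lambda$ by an unbounded factor. From that time on we therefore have

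- $y_s=O(\Lambda^{-19})$ if $\delta\ge\varepsilon/2$;
- $y_s\le\varepsilon/2$, and so $p_s^\pm\le\varepsilon$, if $\delta<\varepsilon/2$.

The first case applies also to the levels $k\pm1$. Equation (10) for those levels gives $\mathbb E[((|u_s|-1)^+)^2]=O(\Lambda^{-19})$ for $s\ge t_0$. For integer $n$ we have $0\le n^2-|n|\le2((|n|-1)^+)^2$. Since $\mathbb E|u_t|=\delta+2y_t$, it follows that

$$
\mathcal E_t:=V_t-\delta(1-\delta)=2y_t+O(\Lambda^{-19}). \tag{20}
$$

It remains to treat $\delta<\varepsilon/2$. Now let $N=\lceil\varepsilon^{-1/10}\rceil$, and write $y^{(i)}$ for the value of $y$ at time $N^it_0$. The Proposition applies at all these times. It shows first that $y^{(i)}-y^{(i+1)}=O(\varepsilon^2\ln N)$ for $i\ge1$. Using this to remove the delay in Eq. (18), we find for $i\ge2$

$$
y^{(i+1)}=y^{(i)}-\kappa_i\,y^{(i)}(y^{(i)}+\delta)\ln N+O(\varepsilon^{5/2}),\qquad\kappa_i=\kappa+o(1).
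$$

Up to $O(\varepsilon^{5/2})$, this is the flow of $\dot Y=-Y(Y+\delta)$ for a time $\kappa_i\ln N$. The flow is 1-Lipschitz on $Y\ge0$, so the errors add up to at most $C\Lambda\varepsilon^{5/2}=C\Lambda^{-5/4}$. Solving the differential equation, and using monotonicity between consecutive times, gives

$$
y_t=\Big[\frac{e^{\delta\Theta}}{y^{(2)}}+\frac{e^{\delta\Theta}-1}\delta\Big]^{-1}+O(\Lambda^{-5/4}),\qquad\Theta=(\kappa+o(1))\Lambda. \tag{21}
$$

Let $z=\delta\Lambda$. When $z$ is bounded, Lemma 3 gives $y^{(2)}\ge\Lambda^{-0.95}$. The first term in the bracket is then $o(\Lambda)$, and $\Lambda\mathcal E_t=2z/(e^{\kappa z}-1)+o(1)$. For all $\delta$, Eqs. (20) and (21) give

$$
0\le\Lambda\mathcal E_t\le\frac{2z}{e^{\kappa z/2}-1}+C\Lambda^{-1/4}1\{z\le\Lambda^{0.1}\}+C\Lambda^{-18}.
$$

The first term is integrable and tends to zero as $z\to\infty$. The other two are $o(1)$, both uniformly and after integration over $0\le z\le\Lambda/2$. Since $\Lambda$ varies by $O(1)$ on $[H,H+1]$, both claims of Theorem 2 follow. ∎

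In particular, as $\int_0^\infty z\,dz/(e^z-1)=\pi^2/6$,

$$
\int_H^{H+1}\mathcal E_t(H')\,dH'=(1+o(1))\,\frac{2\pi^2}{3\kappa^2\Lambda^2}. \tag{22}
$$

## V. POWER SPECTRUM OF THE MASS

Let $\bar M(\tau)$ be the mass of $\eta_\tau$, and let $\bar S$ be its spectrum. In a time $H/f_0$ the height at a site changes by $1-2\eta$ if the site is odd, and does not change otherwise. Whether it is odd is decided by the added grains and the rows above. These changes are therefore orthogonal, and for every $c$

$$
D(H):=\mathbb E\big[\bar M(H/f_0)-\bar M(0)\big]^2=W\sum_{t<L}\rho_t(H). \tag{23}
$$

Choose a smooth even function $0\le\chi\le1$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\Psi$ be its Fourier transform, which decays rapidly and has integral 1. Since $D(H)=2\int_0^\infty[1-\cos(2\pi fH/f_0)]\bar S(f)\,df$, we have

$$
Q(\nu):=\frac12\int_{\mathbb R}\nu\Psi(\nu H)D(|H|)\,dH=\int_0^\infty\Big[1-\chi\Big(\frac f{\nu f_0}\Big)\Big]\bar S(f)\,df.
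$$

Consequently

$$
Q(2\nu)\le\int_{\nu f_0}^\infty\bar S(f)\,df\le Q(\nu). \tag{24}
$$

### A. Case $c=0$

**Power in a band.** The generating function of $q_n$ is $(1-z)^{-1/2}$, so $\sum_{n\le m}q_nq_{m-n}=1$. Convolving Eq. (6) with $q$ turns Eq. (23) into

$$
D(H)=4W\sum_{t<L}q_{L-1-t}\,V_t(H)-2WH. \tag{25}
$$

Take $\nu=L^{-\alpha}$ or $2L^{-\alpha}$, and now put $\Lambda=\ln(L\nu^2)$. The last term of Eq. (25) contributes $O(WL^\alpha)$ to $Q(\nu)$. Write $V_t=\delta(1-\delta)+\mathcal E_t$. The periodic part averages to exactly $1/6$, because $\chi(n/\nu)=0$ for all integers $n\ne0$.

In the remaining part, discard the rows $t<L/\Lambda^3$ and the values of $H$ with $\nu|H|\notin[\Lambda^{-3},\Lambda]$. By Lemma 1 this costs $O(W\sqrt L\,\Lambda^{-3})$. On the rest, $\ln(t/H^2)=\Lambda+O(\ln\Lambda)$, and $\Psi(\nu H)$ varies by $O(\nu)$ over a unit interval. Equation (22) therefore gives

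$$
Q(\nu)=2W\Big(\sum_{n<L}q_n\Big)\Big[\frac16+(1+o(1))\frac{2\pi^2}{3\kappa^2\Lambda^2}\Big].
$$

The term $1/6$ does not depend on $\nu$, and $\sum_{n<L}q_n\sim2\sqrt{L/\pi}$. By Eq. (24),

$$
\int_{f_0L^{-\beta}}^{f_0L^{-\alpha}}\bar S(f)\,df=(1+o(1))\,\frac{AW\sqrt L}{4\ln^2L}\Big[\frac1{(1-2\beta)^2}-\frac1{(1-2\alpha)^2}\Big]. \tag{26}
$$

This is Eq. (2) for $\bar S$.

**The spectral density.** The operators that add a grain at the top sites are commuting permutations of the stable configurations [15]. They have a common orthonormal eigenbasis, with eigenvalues $e^{i\theta_x}$, $|\theta_x|\le\pi$. Adding two grains at every top site makes every site topple once and restores the configuration. Hence $2\sum_x\theta_x=2\pi n$ for an integer $n$.

With $H$ as the time variable, the corresponding eigenvalue of the generator is $-\Gamma+i\Omega$, where

$$
\Gamma=2\sum_x(1-\cos\theta_x),\qquad\Omega=2\sum_x\sin\theta_x.
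$$

Since $|\sin\theta-\theta|\le C(1-\cos\theta)$, we have $|\Omega-2\pi n|\le C\Gamma$. At $f=\nu f_0>0$, the spectrum $\bar S$ is a positive combination of the Lorentzians

$$
\frac\Gamma{\Gamma^2+(2\pi\nu-\Omega)^2}\asymp\frac\Gamma{\Gamma^2+(\nu-n)^2}.
$$

On $0<\nu\le\frac12$ the right side is decreasing if $n=0$, and constant up to a bounded factor otherwise. Thus

$$
\bar S(f')\le C\bar S(f)\qquad\text{for }0<f\le f'\le f_0/2.
$$

For $f=f_0L^{-\alpha}$ and any small fixed $\zeta>0$, it follows that

$$
\gamma L^{-\zeta}\int_f^{fL^\zeta}\bar S\ \le\ f\bar S(f)\ \le\ C\int_{fL^{-\zeta}}^f\bar S.
$$

Equation (26) now gives $f\bar S(f)=WL^{1/2+o(1)}$.

**The running pile.** Grains leave exactly $L$ time units after the addition that releases them. So $M(\tau)-\bar M(\tau-L)$ is the number of grains added in $(\tau-L,\tau]$. This process has variance $rL\le W$. Its spectral density is at most $2rL^2$, which is at most $W/f$ for $f\le f_0$. The square roots of band powers, and of spectral densities, obey the triangle inequality. Both results therefore pass from $\bar S$ to $S$, and Theorem 1 is proved. ∎

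### B. Case $c>0$

In this subsection constants depend on $c$. The mean toppling number is $\bar u_t=H(1-c)^t$, and $\rho_t\le2\bar u_t$. Given the toppling numbers $u,u'$ of its parents, a site receives a binomial number of grains with parameters $u+u'$ and $1-c$. Adding the variances from thinning and rounding, we get

$$
V_{t+1}\le(1-c)^2V_t+(c+\tfrac12)\,\bar u_{t+1}.
$$

Since $V_0\le\bar u_0$, this gives $V_t\le C\bar u_t$.

The binomial number is odd with probability $\frac12[1-(2c-1)^{u+u'}]$. Chebyshev's inequality then yields $|\rho_t-\frac12|\le C/\bar u_t$. This holds also for $t=0$, where $\rho_0=\frac12(1-e^{-4H})$. Use this bound when $\bar u_t\ge1$, and $\rho_t\le2\bar u_t$ otherwise. Summing two geometric series in Eq. (23),

$$
D(H)=\tfrac12W\min\{L,\ \xi\ln(1+H)\}+O(W).
$$

By Eq. (24), for $(1-c)^L\le\nu\le1$ the power of $\bar M$ above $\nu f_0$ is $\frac14W\xi\ln(1/\nu)+O(W)$.

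It remains to compare $M(\tau)$ with $\bar M(\tau)$. The delay in row $t$ contributes a term with standard deviation $[W\rho_t(f_0t)]^{1/2}\le[rt(1-c)^t]^{1/2}$. The grains in transit from row $t$ come from one unit of time. Their number has standard deviation at most $CW[f_0(1-c)^t]^{1/2}$, by the bound on $V_t$. Summing over $t$ gives $\mathrm{Var}(M-\bar M)\le CW$. The triangle inequality for band powers now gives Eq. (4). ∎

## VI. CONCLUSIONS AND DISCUSSION

The conservative directed sandpile turns white driving noise into flicker noise, over a frequency window that widens without bound with its depth. No dissipation or narrow geometry is needed, and all rows topple at the same mean frequency $f_0$.

The mechanism is a marginal reaction. Fluctuations of the drive during a time $H/f_0$ leave regions with one toppling too many or one too few. From the depth $H^2$ on, these regions annihilate in pairs. Once they are dilute, their densities obey

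$$
\frac{dp^\pm}{d\ln t}\simeq-\kappa\,p^+p^-.
$$

What survives at depth $L$ depends on the observation time only through $\ln(L/H^2)$, so each frequency scale carries nearly the same power. With defects the origin of the noise is different: each group of $\xi$ rows lowers the toppling frequency by a factor $e$.

The choice of observable matters. For $c=0$ the outflow during a time interval is, apart from a delay, the input minus the change of $\bar M$. These two terms are uncorrelated. The outgoing current thus has spectrum $2r+(2\pi f)^2\bar S(f)$. In the window of Theorem 1 its nonwhite part grows like $f$, up to subpolynomial factors. This parallels the behavior found on strips [6]. We have not determined the spectrum of the total activity measured in Ref. [11].

The amplitude $A$ and the power of the logarithm are proved for bands whose width is a power of $L$. At a single frequency we prove only the exponent. Whether the integrand of Eq. (2) is also the pointwise asymptotic form of $S(f)$ remains open. The expansion parameter is $1/\ln L$, so large corrections should be expected at the sizes accessible to simulation.
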